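# Private and Communication-Efficient Edge Aggregation: Sparse Gaussian Masking Is Near-Optimal on Every Point-to-Point Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge learning repeatedly averages vectors that are held by devices and must reach a server over multi-hop links. We characterize the trade-off between privacy, bandwidth and accuracy for this task on an arbitrary network. Each of $n$ devices holds $m$ records in $[-1,1]^d$, each undirected point-to-point link has a budget of expected bits, and public randomness is free. All traffic must be $\rho$-zero-concentrated differentially private, with $1/m^2\le\rho\le d$. We obtain three results.

i) We prove a lower bound for all interactive protocols. It is the sum of a privacy term and the value of a convex program on the cuts of the network.

ii) A one-pass protocol that masks, sparsifies and adds along a random tree matches this error within a constant factor, given $O(\log n)$ times the budget on each link. The bandwidth factor is $O(\log\log nm)$ on planar networks and constant on trees.

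iii) On a square grid with $b\le d$ bits per link and its border linked to the server, the optimal mean squared error per coordinate is $\Theta(\min\{1,\ d^2/(nb^2)+d/(nm^2\rho)\})$, with no extra bandwidth.

## 1 Introduction

Learning at the network edge rests on one operation: devices compute vectors from their data, and the network averages them. The links are slow and can be overheard, so the messages must be both short and differentially private.

Zhang, Fang, Liu and Zhu [1] proposed to meet both needs by adding Gaussian noise and then keeping each coordinate with probability $p$. They observed that the privacy cost falls in proportion to the number of coordinates kept. They also noted that the earlier theory of private compressed averaging [3] covers only devices attached directly to a server. To judge their design, they compared it with one alternative. The full question is how it compares with all protocols:

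> On a given network with given link budgets, what is the smallest error of private averaging, and do Gaussian masking and random sparsification attain it?

There are two obstacles. i) Relays can add what they receive. A link with a few bits per coordinate can therefore serve many devices at once, and no single cut determines the error. ii) The relevant cuts overlap. A lower bound has to combine many of them, and it has to hold for protocols that are interactive, coded and biased.

We answer the question up to a logarithmic factor in bandwidth, for undirected point-to-point networks in which one server needs the average. For a set $S$ of devices, let $c(S)$ be the total bit budget of the links leaving $S$. Give device $i$ a rate $p_i\ge0$, and write $p(S)=\sum_{i\in S}p_i$. Call $p$ *admissible* if

$$
d\log_2\big(1+p(S)\big)\le c(S)\qquad\text{for every set }S\text{ of devices}.\tag{1}
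$$

Roughly, $p(S)$ devices in $S$ report any given coordinate, and (1) says that the cut can carry their sum. Define

$$
Q(a,p)=\Big(\frac1n\sum_i(1-a_i)\Big)^2+\frac1{n^2}\sum_i\frac{a_i^2}{p_i},\qquad
\Phi(c)=\min_{\substack{a\in[0,1]^n\\ p\text{ admissible}}}Q(a,p),\qquad
\Psi=\min\Big\{1,\frac d{nm^2\rho}\Big\},\tag{2}
$$

with $0/0=0$. The two terms of $Q$ bound the squared bias and the variance of a sample in which device $i$ has weight $a_i$. For $1/m^2\le\rho\le d$, our results are as follows.

- **A lower bound on every network.** Every private protocol has error at least $(\Phi(Kc)+\Psi)/K$, where $K$ is an absolute constant (Theorem 2).

- **A matching protocol.** Gaussian masking, independent sparsification with probabilities $\min\{1,p_i\}$, and addition along a random tree give error at most $12(\Phi(c)+\Psi)$. Each link carries $O(\log n)$ times its budget. The factor is $O(\log\log nm)$ on planar networks and constant on trees (Theorem 1).

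- **Exact rates on meshes.** On a square grid whose border is linked to the server, bandwidth stops being the main source of error at about $m\sqrt{\rho d}$ bits per link, provided $m^2\rho\le d$. On a star the threshold is $m^2\rho$ (Proposition 5).

- **Training.** Suppose that the server can broadcast the model and that $m^2\rho$ is at least the number of steps. Then the protocol gives private gradient descent on any network. For well-conditioned strongly convex losses with coordinate-wise bounded gradients, it is optimal up to logarithmic factors (Corollary 4).

Section 2 reviews earlier work and Section 3 gives background. Section 4 presents the model, the algorithm and the main results. Section 5 evaluates the trade-off on standard topologies, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Work

Most results on private compressed averaging concern the star. Suresh et al. [2] studied its communication cost, and Agarwal et al. [3] added privacy. Chen, Kairouz and Özgür [4] showed that under local privacy the stricter of the two constraints determines the error. Chen et al. [5] used coordinate sampling and Gaussian noise to obtain near-optimal results with a trusted server. Liu and Zhang [6] treat a single encoder under concentrated privacy, and Salgia et al. [7] treat convex optimization on a star. Our results extend the principle of [4] to all topologies, for record-level concentrated privacy.

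For multi-hop networks without privacy, cut-based lower bounds appear in [8, 9, 10]. Yang, Grover and Kar [11] analyze the accumulation of distortion along trees for independent Gaussian sources. Jayaram and Woodruff [12] use randomized rounding along a spanning tree. Chattopadhyay, Radhakrishnan and Rudra [13] combine cuts through linear programming and metric embeddings to study discrete functions on general graphs, an approach close in spirit to ours. Tyurin [14] studies the time complexity of optimization under link bandwidths.

We know of no earlier characterization of the minimax error of averaging for arbitrary topologies and link budgets, even without privacy. In particular, we know of none when links carry less than one bit per coordinate, which is the regime that sparsification is meant for.

We use several known tools. Lemma 2 follows the Fisher-information method of Barnes, Han and Özgür [15]. Lemma 3 uses exponential clocks [16]. The routing uses Räcke's trees [17] and, on planar networks, a filtering argument from connected facility location [18]. The new parts are the program (2), the conversion of its dual into a hard input distribution, and the tree code of Lemma 1.

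## 3 Privacy, Rounding and Tree Routing: A Primer

Throughout, $\log$ has base 2 and mutual information is measured in nats.

**1) Concentrated privacy.** A mechanism $M$ is $\rho$-zCDP if $D_\alpha(M(\mathcal D)\|M(\mathcal D'))\le\alpha\rho$ for all $\alpha>1$ and all datasets differing in one record. Here $D_\alpha$ is the Rényi divergence. We use the following facts from [19].

- Adding $N(0,\sigma^2I)$ to a vector of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP.
- Post-processing preserves $\rho$, and the parameters add under adaptive composition.
- Changing $k$ records changes the output law by at most $k^2\rho$ in Kullback–Leibler divergence.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy.

**2) Rounding and coding.** *Rounding with step $s$* moves a number at random to an adjacent multiple of $s$ so as to preserve its mean. It adds variance at most $s^2/4$, preserves the expected absolute value, and leaves multiples of $s$ unchanged. An integer of absolute value $t$ has a prefix-free codeword of at most $2\log(1+t)+2$ bits, made of a sign bit and the Elias gamma code.

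**3) Routed trees.** A *routed tree* is a tree on the nodes of the network, rooted at the server, together with a network path $P_j$ from each device $j$ to its parent. The tree edges need not be links. We write $S_j$ for the set consisting of $j$ and its descendants.

**Räcke's theorem** [17]. *Every connected undirected graph with $n+1$ nodes and capacities $c_e>0$ has a random routed tree such that, for every link $e$,*

$$
\mathbb E\sum_{j:\,e\in P_j}c(S_j)\le O(\log 2n)\,c_e.\tag{3}
$$

## 4 A Mask–Sparsify–Add Approach

### 4.1 Problem Formulation

The network is a connected undirected graph on a set $V$ of $n$ devices and a server $o$. Link $e$ has a budget $c_e>0$. Device $i$ holds $m$ arbitrary records in $[-1,1]^d$, with mean $x_i$. Up to scaling, this is the coordinate-wise gradient bound of [1].

The server holds no data and outputs an estimate $\hat x$ of $\bar x=\frac1n\sum_ix_i$. The *error* of a protocol is

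$$
\mathcal E=\sup_{\text{datasets}}\ \frac1d\,\mathbb E\|\hat x-\bar x\|^2 .
$$

A protocol runs for any fixed number of rounds. All nodes share public coins, and devices also have private coins. In each round, every node sends a codeword on each of its links. The codeword comes from a prefix-free code determined by the public coins, earlier broadcasts and earlier traffic on that link. The code may consist of the empty word alone, so scheduled silence is free but carries no information. The server may also broadcast to all devices at no cost. Algorithm 1 does not use broadcasts.

A protocol is *within budgets $c$* if, for every dataset, each link $e$ carries at most $c_e$ bits in expectation, counting both directions. It is *$\rho$-private* if the public coins and all messages together are $\rho$-zCDP.

### 4.2 The Algorithm

The parameters are weights $a\in[0,1]^V$, rates $p\in[0,\infty)^V$ and a random routed tree. We require that $p_i=0$ exactly when $a_i=0$. Set

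$$
q_i=\min\{1,p_i\},\qquad v_i=\frac{a_i^2}{n^2}\Big(\frac1{p_i}+\frac d{m^2\rho}\Big),\qquad v(S)=\sum_{i\in S}v_i ,
$$

with $v_i=0$ if $a_i=0$.

In a given tree, device $j$ is *light* if $p(S_j)<1$ and *heavy* otherwise. For heavy $j$, let $\hat p_j$ and $\hat v_j$ be $p(S_j)$ and $v(S_j)$ rounded down to integer powers of 2.

---

**Algorithm 1: Mask–Sparsify–Add.**

1. Using public coins, device $i$ selects each coordinate independently with probability $q_i$. Let $N_i$ be the number selected.
2. For each selected coordinate $k$, it draws a private $Z_{ik}\sim N(0,2N_i/(m^2\rho))$ and sets $W_{ik}=\frac{a_i}{nq_i}(x_{ik}+Z_{ik})$. For unselected $k$, $W_{ik}=0$ and nothing is sent.
3. For each coordinate $k$, draw a routed tree from the public coins and work upward from the leaves.
   - a) A light device $i$ that selected $k$ rounds $W_{ik}$ with step $\sqrt{v_i/p_i}$. The result is forwarded unchanged to its first heavy ancestor, or to the server if there is none.
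   - b) A heavy device $j$ adds $W_{jk}$ to all the numbers addressed to it. It rounds the sum with step $\sqrt{\hat v_j}/\hat p_j$ and sends the result to its parent.
   - c) The server outputs the sum of the numbers addressed to it.

---

Each number is coded as an integer multiple of its public step and is relayed along the paths of the routed tree. Since the selections are public, no indices are sent.

**Remark 1.** Steps 1 and 2 are the masking and sparsification of [1], with a device-dependent probability and with the noise calibrated to the realized count. In Step 3b the step size changes only when a power of 2 is crossed. This keeps rounding errors from accumulating along long paths.

### 4.3 Main Theoretical Results

**1) Privacy, accuracy and bandwidth of the algorithm.** We begin with a guarantee that holds for all parameters.

**Lemma 1.** *If $\rho\ge1/m^2$, Algorithm 1 is $\rho$-private and has error at most $6Q(a,p)+6d/(nm^2\rho)$. The expected number of bits on link $e$ is at most*

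$$
8d\ \mathbb E\sum_{j:\,e\in P_j}\log\big(1+p(S_j)\big).\tag{4}
$$

**Theorem 1 (Upper bound).** *Let $1/m^2\le\rho\le d$. On every network, the parameters of Algorithm 1 can be chosen so that it is $\rho$-private, has error at most $12(\Phi(c)+\Psi)$, and is within budgets $8\gamma c$, where*

- *(a) $\gamma=O(\log2n)$ in general;*
- *(b) $\gamma=1$ if the network is a tree;*
- *(c) $\gamma=O(\log\log4nm)$ if the graph induced on the devices is planar.*

**2) A converse for all protocols.**

**Theorem 2 (Lower bound).** *There is an absolute constant $K$ with the following property. On every network, every protocol within budgets $c$ has error at least $\Phi(Kc)/K$. If the protocol is $\rho$-private with $0<\rho\le d$, its error is at least $(\Phi(Kc)+\Psi)/K$.*

Applying Theorem 1 to the budgets $Kc$ gives the main consequence.

**Corollary 3 (Near-optimality on every network).** *Let $1/m^2\le\rho\le d$. If some $\rho$-private protocol within budgets $c$ has error $\mathcal E$, then Algorithm 1 attains error $O(\mathcal E)$ with the same privacy, within budgets $O(\gamma)c$.*

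**Remark 2.** The comparison holds on all links simultaneously. The competing protocol may be tailored to the network and may use interaction, network coding, data-dependent compression and bias. The constants are large, and we have not tried to optimize them.

**3) Training.** Let $F$ be the average of a loss $f(x;z)$ over the $nm$ records. Assume that $F$ is $L$-smooth on $\mathbb R^d$. Assume also that $|\partial_kf(x;z)|\le G/\sqrt d$ for all $k$, all $z$ and all $x$ in a closed convex set $\mathcal X$.

The server runs $T$ steps of projected gradient descent with step size $1/L$ from $x^0\in\mathcal X$, and broadcasts each iterate. It estimates each gradient by Theorem 1 with privacy parameter $\rho/T$.

**Corollary 4.** *Let $T/m^2\le\rho\le d$ and $\eta^2=12G^2(\Phi(c)+T\Psi)$. This method is $\rho$-private and within budgets $8\gamma Tc$. Moreover:*

- *(a) If $\mathcal X=\mathbb R^d$, then $\frac1T\sum_{t<T}\mathbb E\|\nabla F(x^t)\|^2\le2L(F(x^0)-\inf F)/T+\eta^2$.*
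- *(b) If $F$ is $\lambda$-strongly convex with minimizer $x^*$ on $\mathcal X$, and $T=\lceil(L/\lambda)\ln2nm\rceil$, then $\mathbb E\|x^T-x^*\|^2\le4\eta^2/\lambda^2$.*
- *(c) There is a loss with $L=\lambda$ for which every $\rho$-private protocol within budgets $c$ has worst-case $\mathbb E\|\hat x-x^*\|^2\ge G^2(\Phi(Kc)+\Psi)/(4K\lambda^2)$.*

Thus (b) is optimal up to logarithmic factors in bandwidth and error when $L/\lambda$ is bounded. We do not claim that the non-convex rate (a) is optimal.

**4) Insights for co-design.** The term $\Phi$ does not involve privacy, and the term $\Psi$ does not involve the network. Step 2 explains this separation. A device that keeps a fraction $q$ of its coordinates needs about $q$ times the noise variance, and unbiased rescaling multiplies that variance by $1/q$. The two factors cancel at every device, so the transmit probabilities can be chosen from the network alone.

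## 5 Evaluation on Standard Topologies

In the *star*, every device is linked to the server. The *$D$-dimensional mesh* has devices $\{1,\dots,R\}^D$, so $n=R^D$. Its links are the edges of $\mathbb Z^D$ that touch a device, with all points outside the mesh identified with the server.

**Proposition 5.** *Let $1/m^2\le\rho\le d$, and give every link the budget $b\le d$. The optimal error of $\rho$-private protocols is*

$$
\Theta\Big(\min\Big\{1,\ \frac1n\Big(\frac db\Big)^{\kappa}+\frac d{nm^2\rho}\Big\}\Big),
$$

*where $\kappa=1$ for the star and $\kappa=D/(D-1)$ for the mesh with $D\ge2$. The constants depend only on $D$.*

When $m^2\rho\le d$, the two terms balance at the following budgets.

| Network | Communication term | Balancing budget $b$ |
|---|---|---|
| Star | $d/(nb)$ | $m^2\rho$ |
| Three-dimensional mesh | $(d/b)^{3/2}/n$ | $d^{1/3}(m^2\rho)^{2/3}$ |
| Square grid | $(d/b)^2/n$ | $m\sqrt{\rho d}$ |

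**Remark 3.** The square grid shows why many cuts and many trees are needed. Let $\phi=d^2/(nb^2)\le1$ be its communication term.

Keeping only the constraint for one set $S$ in (2) gives the value $(|S|/n)^22^{-c(S)/d}$. This is $O(\phi^2)$, because $c(S)\ge4b\sqrt{|S|}$.

On the other hand, a protocol confined to one fixed spanning tree has error $\Omega(\sqrt\phi)$. This follows from Theorem 2 and inequality (8) below, since the server has at most $4\sqrt n$ subtrees and each has a cut of $b$ bits.

## 6 Conclusion

For $1/m^2\le\rho\le d$, the error of private averaging at a server is governed by $\Phi+\Psi$ on every undirected point-to-point network. Masking, sparsifying and adding attains it with at most a logarithmic factor of extra bandwidth.

We do not know whether another protocol can remove that factor in general. We also leave open shared wireless channels, the range $\rho<1/m^2$, and matching bounds for non-convex training or for training without a broadcast downlink.

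## Appendix: Proofs of the Main Results

We twice use random dyadic rounding. Let $\xi$ be uniform on $[0,1)$. For $z>0$, let $\lfloor z\rfloor_\xi\in(z/2,z]$ be the largest number $2^{k+\xi}\le z$ with $k\in\mathbb Z$, and let $\lfloor0\rfloor_\xi=0$. If $z\ge z'\ge0$ and $z>0$, then

$$
\Pr\big(\lfloor z\rfloor_\xi\ne\lfloor z'\rfloor_\xi\big)=\min\{1,\log(z/z')\}\le\frac{2(z-z')}z.\tag{5}
$$

### A.1 Proof of Lemma 1

**Privacy.** Fix the public coins. Changing one record of device $i$ moves its selected coordinates by at most $2\sqrt{N_i}/m$ in $\ell_2$-norm. Step 2 is therefore $\rho$-zCDP, and all messages are post-processing. The public coins do not depend on the data, so the bound also holds jointly with them.

**Accuracy.** Fix a coordinate and a tree, and drop the coordinate index. The $W_i$ are independent, with mean $a_ix_i/n$. Given that the coordinate is selected, $N_i$ has mean $1-q_i+dq_i$. For $a_i>0$ it follows that

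$$
\operatorname{Var}W_i=\frac{a_i^2}{n^2}\Big[\Big(\frac1{q_i}-1\Big)\Big(x_i^2+\frac2{m^2\rho}\Big)+\frac{2d}{m^2\rho}\Big]\le3v_i,
$$

because $m^2\rho\ge1$ and $1/q_i-1\le1/p_i$.

Each rounding error has mean zero given the selections, the $W_i$ and the earlier roundings. So the variances add. A light device $i$ rounds with probability $p_i$ and contributes at most $v_i/4$.

A heavy device has at most one heavy child with the same $\hat p$, since two such children would give it $p(S_j)\ge2\hat p$. Hence the maximal connected sets of heavy devices with a common pair $(\hat p,\hat v)$ are paths. Call them *chains*.

Let $j$ have the child $j'$ in its chain. The number sent by $j'$ is already a multiple of the step at $j$. So the rounding at $j$ is exact unless $j$ has another input. That event has probability at most $p(S_j)-p(S_{j'})$. Indeed, another heavy child makes this difference at least 1, and otherwise a union bound applies.

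At the lowest device $j$ of a chain, bound the probability of inexact rounding by $1\le p(S_j)$. These bounds telescope to less than $2\hat p$. A chain therefore contributes variance at most

$$
2\hat p\cdot\frac{\hat v}{4\hat p^2}=\frac{\hat v}{2\hat p}.
$$

Now fix $\hat p$. The heavy devices with this value form paths. The subtrees at the tops of these paths are disjoint, because $p(S_j)$ is monotone along the tree. On the path with top $j$, the chains have distinct values of $\hat v$, which sum to at most $2v(S_j)$. So all chains with this $\hat p$ contribute at most $v(V)/\hat p$. Summing over $\hat p=1,2,4,\dots$ gives $2v(V)$.

The output thus has variance at most $6v(V)$. Its bias is at most $\frac1n\sum_i(1-a_i)$ in absolute value. This proves the error bound.

**Bandwidth.** For a light device with $p_i>0$ we have $(a_i/n)^2\le v_i$, so $\mathbb E[W_i^2\mid\text{selected}]\le4v_i/p_i$. Its integer therefore has expected absolute value at most 2, and expected length less than 6. The tree edge above a light device $j$ carries at most $6p(S_j)\le6\log(1+p(S_j))$ bits in expectation.

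Let $j$ be heavy, with $s=p(S_j)\ge1$. The variance argument, applied to the subtree of $j$, shows that the number it sends has variance at most $6v(S_j)$. By Cauchy–Schwarz, its mean is at most $\sum_{i\in S_j}a_i/n\le\sqrt{s\,v(S_j)}$ in absolute value. The step is at least $\sqrt{v(S_j)/2}\,/s$.

The integer sent by $j$ therefore has expected absolute value at most $s\sqrt{2(s+6)}\le4s^{3/2}\le(1+s)^3-1$. By Jensen's inequality, its expected length is at most $6\log(1+s)+2\le8\log(1+s)$. Summing over paths and coordinates gives (4). ∎

### A.2 Proof of Theorem 1

If $\Psi=1$, take $a=p=0$, which gives error at most 1. Otherwise take a minimizer of (2), and set $p_i=0$ wherever $a_i=0$. Then replace each $p_i$ by $\min\{p_i,1/(n\Psi)\}$. This preserves admissibility, increases $Q$ by at most $\Psi$, and gives $p(V)\le1/\Psi\le nm^2$. Lemma 1 yields the privacy and error claims.

Part (a) follows from (1), (3) and (4). For (b), use the network itself as the routed tree.

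For (c), we use three known facts about graphs with positive edge lengths $\ell_e$.

- **(F1)** [21] Suppose that edge weights $x_e\ge0$ put total weight at least 1 on every cut separating a set of terminals. Then some tree containing the terminals has length at most $2\sum_ex_e\ell_e$.
- **(F2)** [22] Suppose that the graph excludes a fixed minor. For every $\Delta>0$ there is a random partition into sets of diameter at most $\Delta$ that separates the ends of each edge $e$ with probability at most $\beta\ell_e/\Delta$. Diameters are measured in the whole graph, and $\beta$ depends only on the minor. A planar graph plus one vertex excludes $K_6$.
- **(F3)** [23] Let demands be routed to a root at cost $\sum_e\ell_eg(\text{flow on }e)$. One tree is within an absolute constant factor of the optimal routing simultaneously for all concave nondecreasing $g$ with $g(0)=0$. (Real demands follow from integer demands by scaling and continuity.)

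**Step 1: a claim.** Suppose that edge weights $u_e\ge0$ and masses $w_i\ge0$ satisfy $u(S)\ge\min\{1,w(S)\}$ for all $S\subseteq V$. Here $u(S)$ is the weight of the cut and $w(S)$ is the total mass. Put $U=\sum_eu_e\ell_e$. We claim that some tree $T_0$ containing $o$ satisfies

$$
\ell(T_0)+\sum_iw_i\operatorname{dist}(i,T_0)\le(36+32\beta)U.\tag{6}
$$

Let $r_i$ be the least radius at which the closed ball around $i$ contains $o$ or has mass at least 1. Then $r_o=0$ and $r$ is 1-Lipschitz.

Choose $o$ as a center. Go through the devices in order of nondecreasing $r_i$, and choose $i$ as a center if it is farther than $4r_i$ from all earlier centers. Every device $i$ is then within $4r_i$ of a center. Distinct centers $i,i'$ are more than $2r_i+2r_{i'}$ apart.

For a center $i\ne o$ and $t\in[r_i,2r_i)$, the ball of radius $t$ has mass at least 1 and avoids $o$. Its cut therefore has weight at least 1. By the separation of the centers, the radii at which an edge $e$ is cut have total measure at most $\ell_e$, summed over all centers. Integrating over $t$ gives $\sum_{\text{centers}}r_i\le U$.

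For each center $i\ne o$, choose a measure $w^i\le w$ of total mass 1 in its ball of radius $r_i$. Send a unit flow from $i$ to $w^i$ along shortest paths. Add these flows to $u$, at a total cost of at most $U$.

Any $S\subseteq V$ containing a center $i$ now has cut weight at least $w^i(S)+(1-w^i(S))=1$. By (F1), a tree $T_0$ of length at most $4U$ contains all the centers.

It remains to bound $\sum_iw_ir_i$. Put $\Delta_i=\frac12\lfloor r_i\rfloor_\xi$. For each positive scale $\Delta$, split the devices with $\Delta_i=\Delta$ using (F2) at that scale. A resulting cluster $C$ has diameter less than $r_i$ for each $i\in C$. Hence $w(C)<1$, and so $w(C)\le u(C)$. Therefore

$$
\sum_iw_ir_i\le4\sum_{e=\{i,i'\}}u_e(\Delta_i+\Delta_{i'})\,\mathbf 1[i,i'\text{ are not in one cluster}].
$$

Take expectations. By (5), unequal scales contribute at most $2\ell_e$ to the coefficient of $u_e$. By (F2), equal scales contribute at most $2\beta\ell_e$. Thus $\sum_iw_ir_i\le8(1+\beta)U$, which proves (6).

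**Step 2: the logarithmic cost.** For integers $k\ge0$, let $\tau_k=2^{2^k}-1$ and $g_k(x)=2^k\min\{1,x/\tau_k\}$. By concavity, $g_k(x)\le\log(1+x)$.

By (1), the claim therefore applies to $u=c/(2^kd)$ and $w=p/\tau_k$. Route the demands $p$ to $T_0$ along shortest paths, and then along $T_0$ to $o$. By (6), this routing has $g_k$-cost $O(\sum_ec_e\ell_e/d)$.

We have $\log(1+x)\le2g_0(x)$ on $[0,1]$ and $\log(1+x)\le2g_k(x)$ on $[\tau_k,\tau_{k+1}]$. Since all flows are at most $nm^2$, only $O(\log\log4nm)$ values of $k$ are needed. The tree in (F3), extended to a spanning tree, thus satisfies

$$
\sum_j\ell(P_j)\log(1+p(S_j))\le O(\log\log4nm)\sum_e\frac{c_e\ell_e}d.
$$

Such a tree exists for all positive lengths, and by continuity for all nonnegative lengths. The minimax theorem now gives a random tree for which (4) is $O(\log\log4nm)\,c_e$ on every link. ∎

### A.3 Proof of Theorem 2

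We first treat disjoint groups of devices, each of which reveals little information.

**Lemma 2.** *Let a random transcript $\Pi$ be generated from inputs $x_1,\dots,x_J\in[-1,1]^d$. Suppose that whenever the inputs $X_j$ are independent, they remain independent given $\Pi$ and satisfy $I(X_j;\Pi)\le u_jd$, where $0\le u_j\le H$. Let $w_j\ge0$, and suppose that a function $\hat s$ of $\Pi$ satisfies $\mathbb E\|\hat s-\sum_jw_jx_j\|^2\le\mathcal Ed$ for all inputs. Then, for all $t\in[0,1]^J$,*

$$
\Big(\sum_jw_jt_j\Big)^2\le400e^{2H}\,\mathcal E\Big(1+\sum_jt_j^2u_j\Big).
$$

*Proof.* First take the $X_j$ independent and uniform on the cube. The differential entropy of $X_j$ given $\Pi$ is at least $d(\ln2-H)$. Gaussians maximize entropy at a given variance, so

$$
\mathbb E\|X_j-\mathbb E[X_j\mid\Pi]\|^2\ge\frac{2d}{\pi e}e^{-2H}.
$$

The conditional variances add, by conditional independence. Hence

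$$
\sum_jw_j^2\le\frac{\pi e}2e^{2H}\mathcal E.\tag{7}
$$

Next, give $\theta\in[-\frac12,\frac12]^d$ independent coordinates with density $2\cos^2(\pi\theta_k)$. This density has Fisher information $4\pi^2$. Given $\theta$, let the $X_{jk}\in\{\pm1\}$ be independent with means $t_j\theta_k$.

For fixed $\theta$, the score of $\Pi$ with respect to $\theta_k$ is

$$
\sum_j\frac{t_j\,g_{jk}}{1-t_j^2\theta_k^2},\qquad g_{jk}=\mathbb E_\theta[X_{jk}\mid\Pi]-t_j\theta_k.
$$

For $j\ne j'$, conditional independence gives $\mathbb E_\theta[g_{jk}g_{j'k}]=\operatorname{Cov}_\theta(X_{jk},X_{j'k})=0$. Pinsker's inequality and the independence of the coordinates give

$$
\sum_k\mathbb E_\theta g_{jk}^2\le2\sum_kI_\theta(X_{jk};\Pi)\le2u_jd.
$$

Write $B=\sum_jt_j^2u_j$. The Fisher informations of $\Pi$ for $\theta_1,\dots,\theta_d$ then sum to at most $\frac{16}9\cdot2dB\le4dB$.

The van Trees inequality [20] bounds the Bayes risk for a coordinate below by the reciprocal of the prior information plus the expected Fisher information. By convexity, every estimator of $\theta$ has squared error at least $d/(4\pi^2+4B)$.

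Let $A=\sum_jw_jt_j$, which we may assume is positive. We have $\mathbb E\|\sum_jw_jX_j-A\theta\|^2\le d\sum_jw_j^2$. Applying the last bound to $\hat s/A$ and using the triangle inequality gives

$$
\frac A{2\pi\sqrt{1+B}}\le\sqrt{\mathcal E}+\Big(\sum_jw_j^2\Big)^{1/2}.
$$

Together with (7), this proves the lemma. ∎

The next lemma extracts such groups from overlapping cuts. Fix an integer $h\ge1$ and put $u=c/(hd)$. Let $\mathcal B$ be the family of nonempty sets $S\subseteq V$ with $u(S)\le1$. Define

$$
\Phi_h=\inf\big\{Q(a,p):a\in[0,1]^V,\ p\in(0,\infty)^V,\ p(S)\le u(S)\text{ for all }S\in\mathcal B\big\}.
$$

**Lemma 3.** *There are disjoint sets $C_j\subseteq V$ with $u(C_j)\le120$ and numbers $t_j\in[0,1]$ such that*

$$
\Phi_h\le150\,\frac{\big(\sum_jt_j|C_j|/n\big)^2}{1+\sum_jt_j^2u(C_j)}.
$$

*Proof.* **Step 1: duality.** For $y\in[0,\infty)^{\mathcal B}$, put $y(i)=\sum_{S\ni i}y_S$ and

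$$
\operatorname{val}(y)=\frac1n\sum_i\min\{1,\sqrt{y(i)}\},\qquad
\operatorname{cost}(y)=\sum_Sy_Su(S),\qquad
M=\sup_y\frac{\operatorname{val}(y)}{\sqrt{1+\operatorname{cost}(y)}}\le1.
$$

The program defining $\Phi_h$ is convex and strictly feasible, so strong duality holds. Minimizing the Lagrangian over $p$ gives

$$
\Phi_h=\sup_y\min_a\Big[\Big(\frac1n\sum_i(1-a_i)\Big)^2+\frac2n\sum_ia_i\sqrt{y(i)}-\operatorname{cost}(y)\Big].
$$

Write the square as $z^2=\max_{s\in[0,1]}(2sz-s^2)$, and exchange $\min_a$ with $\max_s$ by the minimax theorem. The minimum over $a$ is then

$$
\frac2n\sum_i\min\{s,\sqrt{y(i)}\}-s^2-\operatorname{cost}(y).
$$

For $s=0$ this is nonpositive. For $s>0$, put $y=s^2y'$. The expression becomes $2s\operatorname{val}(y')-s^2(1+\operatorname{cost}(y'))\le M^2$. Hence $\Phi_h\le M^2$.

If $M=0$, the empty family proves the lemma. Otherwise fix $y$ with $\operatorname{val}(y)\ge0.99M\sqrt{1+Y}$, where $Y=\operatorname{cost}(y)$.

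**Step 2: a random partition.** Let $z_i=\min\{1,y(i)\}$ and $z_o=0$. Give each set $S$ with $y_S>0$ an independent exponential clock of rate $y_S$. Label each device with $z_i>0$ by the first set containing it whose clock rings.

Group these devices into clusters according to their label and the value of $\lfloor z_i\rfloor_\xi$. Let $t_C^2$ be that value on the cluster $C$. For every outcome,

$$
\sum_C\frac{t_C|C|}n\ge\frac{\operatorname{val}(y)}{\sqrt2}\ge0.7M\sqrt{1+Y}.
$$

Consider a link $e=\{i,i'\}$ with $z_i\ge z_{i'}$ and $z_i>0$. Let $y(e)$ be the total weight of the sets containing exactly one of its ends. Then $z_i-z_{i'}\le y(e)$. By (5), the rounded values of the ends differ with probability at most $2y(e)/z_i$.

If both ends have labels, the labels agree whenever the first set to ring among those meeting $\{i,i'\}$ contains both ends. So they differ with probability at most $y(e)/y(i)\le y(e)/z_i$.

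When its ends are separated, $e$ contributes at most $2z_iu_e$ to $\Gamma=\sum_Ct_C^2u(C)$. Therefore $\mathbb E\Gamma\le6\sum_eu_ey(e)=6Y$. Fix an outcome with $\Gamma\le6Y$.

**Step 3: removing clusters with large cuts.** Call $C$ *bad* if $u(C)>120$, and let $X=\sum_{\text{bad}}t_C|C|/n$. Form a dual vector $y'$ by adding the weight $t_C^2$ to the label of each bad cluster. Each cluster lies inside its label, and each label has cut weight at most 1. Hence

$$
\operatorname{val}(y')\ge X,\qquad\operatorname{cost}(y')\le\sum_{\text{bad}}t_C^2\le\frac\Gamma{120}\le\frac Y{20}.
$$

If every bad cluster has $t_C\le\frac12$, then $2X\le\operatorname{val}(4y')\le M\sqrt{1+Y}$. Otherwise the last display gives $Y\ge5$, so $X\le M\sqrt{1+Y/20}\le\frac12M\sqrt Y$. In both cases $X\le\frac12M\sqrt{1+Y}$.

The remaining clusters thus satisfy $\sum t_C|C|/n\ge0.2M\sqrt{1+Y}$ and $1+\sum t_C^2u(C)\le6(1+Y)$. This proves the lemma. ∎

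*Proof of Theorem 2.* Consider a protocol within budgets $c$ with finite error $\mathcal E$.

**Step 1: clusters as players.** Take disjoint sets $C_j\subseteq V$. Let all records in $C_j$ equal a vector $x_j$, and let all other records be 0. The target is then $\sum_jw_jx_j$ with $w_j=|C_j|/n$.

Let $\Pi$ consist of the public coins, the coins of the devices outside the clusters, and all messages on links that leave a cluster. It determines the broadcasts and the output. Given the coins in $\Pi$, the event that these messages take specified values is an intersection of events, each depending only on the input and coins of one cluster. So independent inputs remain independent given $\Pi$.

Let $\Omega_j$ consist of the public coins and all inputs and coins outside $C_j$. Given $\Omega_j$, the bits sent out of $C_j$, listed by round and link, form a prefix-free string that determines $\Pi$. For independent inputs, the source coding bound gives

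$$
I(X_j;\Pi)\le I(X_j;\Pi\mid\Omega_j)\le c(C_j)\ln2\le c(C_j).
$$

So Lemma 2 applies with $u_j=c(C_j)/d$. Taking a single device shows that $\mathcal E>0$. Taking the clusters of Lemma 3, with $H=120h$, gives

$$
\Phi_h\le60000\,h\,e^{240h}\mathcal E<2^{400h}\mathcal E\qquad\text{for all integers }h\ge1 .
$$

**Step 2: combining the scales.** For each $h$, choose $(a^h,p^h)$ feasible for $\Phi_h$ with $Q(a^h,p^h)\le2^{400h}\mathcal E$. For $h\ge2$, put

$$
\tilde p^h_i=p^h_i+\frac{1-a^h_i}{\sum_k(1-a^h_k)},
$$

with $0/0=0$. Then $\tilde p^h(S)\le2$ whenever $c(S)\le hd$. By Cauchy–Schwarz,

$$
\frac1{\tilde p_i^h}\le\frac{(a_i^h)^2}{p_i^h}+(1-a_i^h)\sum_k(1-a_k^h),
\qquad\text{so}\qquad
\frac1{n^2}\sum_i\frac1{\tilde p_i^h}\le Q(a^h,p^h).
$$

Define $p_i=\min\{p_i^1,\ \inf_{h\ge2}2^{401h}\tilde p_i^h\}$. Bounding $1/p_i$ by the sum of the reciprocals gives

$$
Q(a^1,p)\le2^{400}\mathcal E+\sum_{h\ge2}2^{-h}\mathcal E=O(\mathcal E).
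$$

We check admissibility. If $c(S)\le d$, then $d\log(1+p(S))\le2d\,p^1(S)\le2c(S)$. Otherwise take $h=\lceil c(S)/d\rceil\le2c(S)/d$. Then $p(S)\le2^{401h+1}$, so $d\log(1+p(S))\le402hd\le804c(S)$.

Thus $p$ is admissible for $804c$, and $\Phi(804c)=O(\mathcal E)$.

**Step 3: the privacy term.** Suppose that the protocol is $\rho$-private with $\rho\le d$. Let $m'=\min\{m,\lfloor\sqrt{d/\rho}\rfloor\}\ge1$. Give device $j$ exactly $m'$ copies of $x_j$, and set its other records to 0.

Take every device as its own cluster, so that $\Pi$ is the whole public view. For independent inputs, group privacy gives $I(X_j;\Pi)\le I(X_j;\Pi\mid X_{-j})\le m'^2\rho\le d$. Lemma 2, with $w_j=m'/(mn)$, $t_j=1$ and $H=1$, gives

$$
400e^2\mathcal E\ge\frac{(m'/m)^2}{1+nm'^2\rho/d}.
$$

If $m'=m$, the right side is at least $\Psi/2$. Otherwise $m'^2\ge d/(4\rho)$, and it is at least $d/(8nm^2\rho)\ge\Psi/8$.

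Since $\Phi$ is nonincreasing in the budgets, the theorem follows for a large enough $K$. ∎

### A.4 Proof of Corollary 4

In each step, apply Theorem 1 to the records $\sqrt d\,\nabla f(x^t;z)/G$. The privacy parameters and the bits add over the steps. The gradient estimate $g^t$ satisfies $\mathbb E\|g^t-\nabla F(x^t)\|^2\le\eta^2$.

For (a), smoothness gives

$$
F(x^{t+1})\le F(x^t)-\frac{\|\nabla F(x^t)\|^2}{2L}+\frac{\|g^t-\nabla F(x^t)\|^2}{2L}.
$$

Take expectations and sum over $t$.

For (b), the exact projected step fixes $x^*$ and contracts distances by $1-\lambda/L$. Strong convexity also gives $\|x^0-x^*\|\le G/\lambda$. Hence

$$
\big(\mathbb E\|x^T-x^*\|^2\big)^{1/2}\le\frac{e^{-T\lambda/L}G+\eta}\lambda\le\frac{2\eta}\lambda,
$$

where the last step uses $\Psi\ge1/(nm^2)$.

For (c), let $s=G/(2\lambda\sqrt d)$, $\mathcal X=[-s,s]^d$ and $f(x;z)=\frac\lambda2\|x-sz\|^2$. Then $x^*=s\bar x$, and Theorem 2 applies. ∎

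### A.5 Proof of Proposition 5

**Lower bounds.** Let $X\subseteq V$ be nonempty, and let $\bar a$ be the mean of $a$ on $X$. By Cauchy–Schwarz,

$$
Q(a,p)\ge\frac{|X|^2}{n^2}\Big((1-\bar a)^2+\frac{\bar a^2}{p(X)}\Big)\ge\frac{(|X|/n)^2}{1+p(X)}.\tag{8}
$$

Let $p$ be admissible for $Kc$. On the star, $p_i\le2^{Kb/d}-1=O(b/d)$, and we take $X=V$.

On the mesh, let $X$ be a union of $\lfloor R/s\rfloor^D$ disjoint cubes of side $s=\min\{R,\lfloor(d/b)^{1/(D-1)}\rfloor\}$. Each cube has a cut of at most $2Dd$ bits, so its total rate is at most $2^{2DK}$. Thus $|X|\ge2^{-D}n$ and $p(X)=O(n/s^D)$.

In both cases, (8) and Theorem 2 give the lower bound.

**Upper bounds.** Outputting 0 gives error at most 1. Otherwise take $a_i=1$ and a common rate $p\le1$, so that $Q=1/(np)$. On the star, Lemma 1 shows that $p=b/(16d)$ is within budget.

For the mesh, build nested partitions of $\mathbb Z^D$ into cubes of side $2^k$, choosing the offset uniformly at random at each level. The *level* of a point is the largest $k$ for which it is the least corner of its cube of side $2^k$. Its parent is the least corner of its cube of side $2^{k+1}$.

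Route to the parent by decreasing one coordinate at a time. If the route leaves the mesh, stop there and make the server the parent.

A point has level $k$ with probability at most $2^{-kD}$. In that case its subtree has at most $2^{kD}$ devices, and its route has at most $2^k$ steps in each direction. By translation invariance, a given link lies on at most $2^{-k(D-1)}$ routes of level $k$ in expectation. So (4) is at most

$$
8d\sum_{k\ge0}2^{-k(D-1)}\log\big(1+p2^{kD}\big)=O\big(d\,p^{1-1/D}\big),
$$

as one sees by splitting the sum at $2^{kD}=1/p$. Choosing $p$ to be a small constant times $(b/d)^{D/(D-1)}$ keeps every link within $b$ bits. Lemma 1 then gives the stated error. ∎
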